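\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\vphi}{\varphi}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sprod}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theo]{Example}

\title{Soft Recovery With General Atomic Norms:\\ A Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flinth's soft recovery theorem gives a dual certificate condition under which
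every solution of an atomic norm minimization uses an atom close to a
prescribed atom of the ground truth. The original proof lifts the problem to
positive measures on a larger space and applies strong duality in infinite
dimensions. We prove the full theorem in a few lines, directly from the
definitions, by integrating the certificate against the solution. The same
computation bounds from below the mass that the solution places near the
prescribed atom, also for noisy measurements. An example shows that the
constant in the theorem is optimal.
\end{abstract}

\section{Introduction}

In compressed sensing, a signal $v_0$ is to be reconstructed from
measurements $b=Av_0$ which are too few to determine it without further
information. A common form of such information is that $v_0$ is a
superposition of a small number of \emph{atoms} from a known
\emph{dictionary} $(\vphi_x)_{x\in I}$. \emph{Atomic norm minimization}
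\cite{CRPW} exploits this by selecting, among all superpositions which explain
the data, one whose coefficients have the least total mass.

When the dictionary contains nearly parallel atoms, it may be too much to ask
that exactly the right ones are selected. Flinth \cite{Flinth16,Flinth17}
therefore introduced \emph{soft recovery} guarantees, which have the following
shape:
\begin{quote}
If the range of $A^*$ contains a suitable certificate for an atom
$\vphi_{x_0}$ of $v_0$, then every minimizer uses an atom which is strongly
correlated with $\vphi_{x_0}$.
\end{quote}
The general guarantee of this kind is the main theorem of \cite{Flinth17}
(Theorem 3.2 there). It covers real and complex Hilbert spaces of any
dimension, as well as uncountable dictionaries. The purpose of this note is to
show that it has an elementary proof in all of this generality.

\subsection{Main Results}

Our contribution is the proof of Theorem \ref{th:soft}, and its idea is
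already visible for a finite dictionary. The certificate $\nu$ satisfies
$\abs{\sprod{v_0,\nu}}\geq 1$. Since $\nu\in\ran A^*$, it has the same scalar
product with every signal that explains the data. If the coefficients of $v_0$
have total mass $1$, the coefficients $c^*$ of a minimizer therefore obey
\[
  \sum_i \abs{c_i^*}\,\abs{\sprod{\vphi_i,\nu}}\geq 1,
  \qquad \sum_i\abs{c_i^*}\leq 1 .
\]
So $\abs{\sprod{\vphi_i,\nu}}\geq 1$ for some $i$ with $c_i^*\neq0$, and the
remaining conditions on $\nu$ allow this only for atoms close to
$\vphi_{x_0}$. For a general dictionary, the sums become integrals and nothing
else changes.

The theorem itself does not say how much weight the minimizer puts on atoms
close to $\vphi_{x_0}$. As a by-product of the argument, Proposition
\ref{prop:mass} gives an explicit lower bound in the case of a single
subdictionary.

\subsection{Related work}

Soft recovery was first proved for the $\ell_{1,2}$-norm in
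\cite[Lemma 2.2 and Theorem 3.1]{Flinth16}, using strong duality for a linear
program built from the minimizer. The proof in \cite{Flinth17} carries this
strategy over to measures. It uses the polar decomposition to lift the problem
to a real program for positive measures on the product of $I$ and the unit
circle, and shows that minimizers lift to minimizers (Lemma 2.6 and Corollary
2.7 there). The lifted program is then restricted to the support of its
solution. This makes it possible to check the quasi relative interior
condition in a duality theorem of Borwein and Lewis \cite{BL}. After computing
the dual program, rescaling a dual vector and observing that a supremum is
attained, one obtains a point $x$ of the support with
$\abs{\sprod{\vphi_x,\nu}}\geq1$. We replace all of these steps by inequality
\eqref{eq:average} below. The concluding step, an orthogonal splitting of
$\nu$, is Flinth's, and we keep it.

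Flinth and Hashemi \cite[Section 5.2]{FH} extended soft recovery to noisy
data. Their bound, recorded for a single subdictionary in
\cite[Theorem 2.2]{Barzegar}, reappears in Section \ref{sec:noise}. Our
step-by-step comparison is with \cite{Flinth17} alone, which contains the only
proof of the full statement that we know of.

Integrating a certificate against a minimizer is not a new device. It amounts
to weak duality, and it is the usual way to draw conclusions from certificates
which interpolate the signs of the ground truth, see \cite{CFG,dCG}.
Fernandez-Granda \cite[Section II]{FG} uses it in that setting to locate the
support and the mass of a minimizer in the presence of noise. What we observe
is that this device also suffices for soft certificates.

\subsection{Organization of the Paper}

Section \ref{sec:atomic} recalls the definitions, and Section \ref{sec:main}
contains the theorem with its complete proof. The remainder is not needed for
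that proof: Section \ref{sec:appl} treats mass bounds and noise, and the
appendix shows that the constant is optimal.

\section{Atomic Norms and the Recovery Program}\label{sec:atomic}

The setting is that of \cite{Flinth17}. Let $\calH$ be a Hilbert space over
$\K\in\{\R,\C\}$, with scalar product linear in the first argument, and let
$I$ be a locally compact separable metric space. We write $\calM(I)$ for the
$\K$-valued Radon measures $\mu$ on $I$ with
$\norm{\mu}_{TV}=\abs{\mu}(I)<\infty$. The support $\supp\mu$ is the
complement of the union of all open $\abs{\mu}$-null sets. Since $I$ has a
countable base, this union is itself a null set.

\begin{defi}
A \emph{normalized dictionary} is a family $(\vphi_x)_{x\in I}$ of unit
vectors in $\calH$ such that, for each $v\in\calH$, the function
$x\mapsto\sprod{\vphi_x,v}$ is continuous and vanishes at infinity. Its
\emph{synthesis operator} $D:\calM(I)\to\calH$ is defined by
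\begin{equation}\label{eq:D}
  \sprod{D\mu,v}=\int_I\sprod{\vphi_x,v}\,d\mu(x),\qquad v\in\calH,
\end{equation}
and its \emph{atomic norm} is
$\norm{v}_\calA=\inf\{\norm{\mu}_{TV} : D\mu=v\}$.
\end{defi}

Given a continuous linear map $A:\calH\to\K^m$ and data $b\in\K^m$, atomic
norm minimization is the program
\begin{equation}
  \min_{\mu\in\calM(I)}\norm{\mu}_{TV}\quad\text{subject to}\quad AD\mu=b.
  \tag{$\calP_D$}
\end{equation}
We regard the dictionary as a union of subdictionaries $\Phi_1,\dots,\Phi_r$,
where $r\geq 1$, and put
\[
  \norm{v}^*_{\calA_j}=\sup_{\vphi\in\Phi_j}\abs{\sprod{v,\vphi}}.
\]

\section{The Soft Certificate Condition}\label{sec:main}

Fix an atom $\vphi_{x_0}\in\Phi_{j_0}$, and let
$\Pi v=v-\sprod{v,\vphi_{x_0}}\vphi_{x_0}$ be the projection onto its
orthogonal complement.

\begin{theo}[{\cite[Theorem 3.2]{Flinth17}}]\label{th:soft}
Consider a normalized dictionary and a continuous linear map
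$A:\calH\to\K^m$. Let $v_0=D\mu_0$, where
$\mu_0=c\,\delta_{x_0}+\mu^c\in\calM(I)$ and
$\norm{v_0}_\calA=\norm{\mu_0}_{TV}=1$. Let $\sigma\geq0$ and $t\in(0,1]$, and
assume that some $\nu\in\ran A^*$ satisfies
\begin{align}
  \abs{\sprod{v_0,\nu}}&\geq 1, \label{eq:anchor}\\
  \norm{\nu}^*_{\calA_j}&<1\qquad\text{for } j\neq j_0, \label{eq:other}\\
  \abs{\sprod{\nu,\vphi_{x_0}}}&\leq\sigma, \label{eq:point}\\
  \norm{\Pi\nu}^*_{\calA_{j_0}}&\leq 1-t. \label{eq:orth}
\end{align}
Then the support of every solution $\mu_*$ of $(\calP_D)$ with $b=Av_0$
contains a point $x$ such that
\[
  \vphi_x\in\Phi_{j_0}\qquad\text{and}\qquad
  \abs{\sprod{\vphi_x,\vphi_{x_0}}}\geq\frac{t}{\sigma}.
\]
\end{theo}

\begin{proof}
The vector $\nu\in\ran A^*$ is orthogonal to $v_0-D\mu_*\in\ker A$. Hence, by
\eqref{eq:anchor} and \eqref{eq:D},
\begin{equation}\label{eq:average}
  1\leq\abs{\sprod{v_0,\nu}}=\abs{\sprod{D\mu_*,\nu}}
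  \leq\int_{\supp\mu_*}\abs{\sprod{\vphi_x,\nu}}\,d\abs{\mu_*}(x).
\end{equation}
In particular $\mu_*\neq0$. If the integrand were less than $1$ on all of
$\supp\mu_*$, the integral would thus be less than
$\norm{\mu_*}_{TV}\leq\norm{\mu_0}_{TV}=1$. So
$\abs{\sprod{\vphi_x,\nu}}\geq1$ for some $x\in\supp\mu_*$, and
\eqref{eq:other} forces $\vphi_x\in\Phi_{j_0}$. Writing
$\nu=\sprod{\nu,\vphi_{x_0}}\vphi_{x_0}+\Pi\nu$ and using \eqref{eq:point}
and \eqref{eq:orth}, we get
\[
  1\leq\abs{\sprod{\vphi_x,\nu}}
  \leq\sigma\,\abs{\sprod{\vphi_x,\vphi_{x_0}}}+1-t .
\]
As $t>0$, this gives $\sigma>0$ and
$\abs{\sprod{\vphi_x,\vphi_{x_0}}}\geq t/\sigma$.
\end{proof}

Following \cite{Flinth17}, we call such a $\nu$ a \emph{soft certificate}. We
add some comments on the statement and the proof.

\begin{itemize}
\item Two conditions are printed differently in \cite{Flinth17}, and in both
cases the version there implies ours. First, \eqref{eq:anchor} appears as
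$\int_I\sprod{\vphi_x,\nu}\,d\mu_0\geq1$. This integral equals
$\sprod{v_0,\nu}$, so \eqref{eq:anchor} follows whether the inequality is read
literally or for the real part. Second, \eqref{eq:orth} is printed without the
star, although the starred quantity is the one used in the proof. If it is
read as the atomic norm of $\Phi_{j_0}$, the hypothesis only becomes stronger,
because $\norm{w}^*_{\calA_j}\leq\norm{w}_\calH\leq\norm{w}_{\calA_j}$ for
atoms of unit length.

\item Optimality of $\mu_*$ was used only to obtain $\norm{\mu_*}_{TV}\leq1$.
The conclusion therefore holds for every feasible measure of norm at most $1$.
Since $\mu_0$ is such a measure, a soft certificate always has
$\sigma\geq t>0$.

\item We did not use the form of $\mu_0$, the equality $\norm{v_0}_\calA=1$,
or the finiteness of the number of measurements. Nor did we need a supremum to
be attained, so the functions $x\mapsto\sprod{\vphi_x,v}$ may be merely Borel
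measurable.

\item For no choice of $\sigma\geq1$ and $t\in(0,1]$ can $t/\sigma$ be
replaced by a larger number, see Section \ref{sec:appendix}.
\end{itemize}

\section{Applications}\label{sec:appl}

In this section we keep the hypotheses of Theorem \ref{th:soft}, take $r=1$,
and write the soft certificate as $\nu=A^*\lambda$. We abbreviate
$g(x)=\abs{\sprod{\vphi_x,\vphi_{x_0}}}\in[0,1]$.

\subsection{Mass Near the Peak}

If we split $\nu$ before selecting a point of the support, we obtain a
quantitative statement. We formulate it for approximately feasible measures.

\begin{prop}\label{prop:mass}
Let $\rho>0$ and $\eta\geq0$ be such that
\[
  \beta:=\frac{t}{\sigma}-\frac{\eta\norm{\lambda}_2+\rho-1}{\rho\sigma}>0,
\]
and let $\mu\in\calM(I)$ satisfy $\norm{\mu}_{TV}\leq\rho$ and
$\norm{AD\mu-Av_0}_2\leq\eta$. Then $g(x)\geq\beta$ for some $x\in\supp\mu$,
and
\begin{equation}\label{eq:mass}
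  \abs{\mu}\bigl(\{x : g(x)>\theta\}\bigr)
  \geq\rho\,\frac{\beta-\theta}{1-\theta}
  \qquad\text{for } 0\leq\theta<\beta .
\end{equation}
\end{prop}

\begin{proof}
We have $\abs{\sprod{D\mu-v_0,\nu}}=\abs{\sprod{AD\mu-Av_0,\lambda}}
\leq\eta\norm{\lambda}_2$. Moreover, \eqref{eq:D} and \eqref{eq:orth} give
$\abs{\sprod{D\mu,\Pi\nu}}\leq(1-t)\rho$. Together with \eqref{eq:anchor} and
\eqref{eq:point}, this yields
\[
  1-\eta\norm{\lambda}_2\leq\abs{\sprod{D\mu,\nu}}
  \leq\sigma\abs{\sprod{D\mu,\vphi_{x_0}}}+(1-t)\rho ,
\]
and hence
\[
  \rho\beta\leq\abs{\sprod{D\mu,\vphi_{x_0}}}\leq\int_I g\,d\abs{\mu}.
\]
As in the proof of Theorem \ref{th:soft}, $g$ cannot be less than $\beta$ on
all of $\supp\mu$. In particular $\beta\leq1$. The rest is the reverse Markov
inequality: integrating $g\leq\theta+(1-\theta)\mathbf{1}_{\{g>\theta\}}$
gives $\rho\beta\leq\rho\theta+(1-\theta)\abs{\mu}(\{g>\theta\})$, which is
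\eqref{eq:mass}.
\end{proof}

For a solution of $(\calP_D)$ with $b=Av_0$ we may take $\rho=1$ and $\eta=0$,
so that $\beta=t/\sigma$.

\begin{example}
In super-resolution with a Gaussian filter, $I=\R$ and
$g(x)=\exp(-(x-x_0)^2/(2\Lambda^2))$ for some width $\Lambda>0$. Choosing
$\theta=t/(2\sigma)$, we see that every solution of $(\calP_D)$ places a mass
of at least $t/(2\sigma-t)$ within distance $\Lambda\sqrt{2\log(2\sigma/t)}$
of $x_0$.
\end{example}

\subsection{Noisy Measurements}\label{sec:noise}

Now let $\norm{b-Av_0}_2\leq\epsilon$ and $\rho\geq1$, and let $\mu_*$
minimize $\norm{AD\mu-b}_2$ subject to $\norm{\mu}_{TV}\leq\rho$. Comparison
with $\mu_0$ shows that $\norm{AD\mu_*-b}_2\leq\epsilon$, so we may take
$\eta=2\epsilon$ in Proposition \ref{prop:mass}. Some $x\in\supp\mu_*$ thus
satisfies
\[
  \abs{\sprod{\vphi_x,\vphi_{x_0}}}\geq
  \frac{t}{\sigma}-\frac{2\epsilon\norm{\lambda}_2+\rho-1}{\rho\sigma},
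\]
provided that the right-hand side is positive. This is the bound of Flinth and
Hashemi \cite[Corollary 2.3]{FH}, \cite[Theorem 2.2]{Barzegar}, now
accompanied by the mass estimate \eqref{eq:mass}.

\section{Appendix}\label{sec:appendix}

We show that the constant in Theorem \ref{th:soft} is optimal for all
$\sigma\geq1$ and $t\in(0,1]$. Put $a=t/\sigma$. Correlations of unit vectors
never exceed $1$, so we may assume $a<1$. Then $s=\sqrt{1-a^2}$ is positive.
Take $\calH=\R^3$, $I=\{0,1,2\}$, $x_0=0$, $r=1$ and
\begin{gather*}
  \vphi_0=e_1,\qquad \vphi_1=ae_1+se_2,\qquad \vphi_2=e_3,\\
  \mu_0=\frac1\sigma\,\delta_0+\Bigl(1-\frac1\sigma\Bigr)\delta_2,\qquad
  \nu=\sigma e_1+\frac{1-t}{s}\,e_2 .
\end{gather*}
The atoms form a basis, so $D$ is injective and $v_0=D\mu_0$ has
$\norm{v_0}_\calA=\norm{\mu_0}_{TV}=1$. Let $A:\R^3\to\R^2$ be a linear map
whose kernel is spanned by $v_0-\vphi_1$.

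Since $\sprod{v_0,\nu}=1=\sprod{\vphi_1,\nu}$, condition \eqref{eq:anchor}
holds and $\nu\in(\ker A)^\perp=\ran A^*$. Condition \eqref{eq:other} is
vacuous, and $\sprod{\nu,\vphi_0}=\sigma$. The scalar products of $\Pi\nu$
with the three atoms are $0$, $1-t$ and $0$. Thus $\nu$ is a soft certificate.

The feasible measures of $(\calP_D)$ are $(1-u)\mu_0+u\delta_1$ with
$u\in\R$, and their norms are $\abs{1-u}+\abs{u}\geq1$. Hence $\delta_1$ is a
solution, and the only atom it uses satisfies
$\abs{\sprod{\vphi_1,\vphi_0}}=t/\sigma$.

\end{document}
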